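\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{\LARGE \bf How Much Randomness Do Neural Strategies Need\\ in Multiplayer Differential Games?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural strategies respond continuously to what they observe, and a differential game may have no approximate equilibrium in such strategies. We determine how much randomization restores existence. Consider an $N$-player nonzero-sum game with a fixed initial state, observed past controls, Lipschitz control-affine dynamics, and Lipschitz costs in which each player's own control enters through a separate convex term. We construct an $\varepsilon$-Nash equilibrium in which each player privately draws one of $(m+1)^{O(1/\varepsilon)}$ ReLU strategies, where $m$ is the largest control dimension. Its regret is bounded by residuals that can always be made small. The population size is optimal up to the constant in the exponent: for every $m\ge21$ and all small $\varepsilon$, one fixed zero-sum game requires $\Omega(\varepsilon^{-1}\log m)$ random bits, whatever the architecture or memory of the continuous strategies. Moreover, whenever the Isaacs Hamiltonian of a zero-sum game is neither convex nor concave at the initial point, some $L$-Lipschitz state cost requires $e^{\Omega(L)}$ continuous strategies at a fixed tolerance.
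\end{abstract}

\section{Introduction}
Learning-based solvers for differential games return one neural strategy per player. The result is judged by its regret, which is the most that a player can gain by deviating alone. Adams, Cullen, and Alpcan~\cite{adams} recently bounded this regret by verified residuals of the coupled Hamilton-Jacobi-Bellman equations. Their algorithm reaches any tolerance $\varepsilon$, provided that the residuals eventually become small. Behind this hypothesis lies a question that is independent of the training method: does an $\varepsilon$-Nash equilibrium made of neural strategies exist at all?

Classical existence theory does not answer it. Approximate equilibria can be built from strategies that detect and punish deviations~\cite{kononenko,tolwinski,bcr}, or that follow a guide driven by a public random signal~\cite{averboukh}. Such strategies make discrete decisions, whereas a network with continuous activations depends continuously on its input. Barabanova and Subbotin~\cite{barabanova} showed that continuous strategies can fail in evasion games. Bollob\'as, Leader, and Walters~\cite[Thm.~7]{blw} proved this for the lion-and-man game by Brouwer's theorem.

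A natural remedy is to draw a strategy at random from a population. In a bimatrix game with $A$ actions, a population of size $O(\varepsilon^{-2}\log A)$ suffices~\cite{lmm}. In differential games, mixed strategies have been used when Isaacs' condition fails~\cite{blq}. That condition holds in our games, and the obstacle is continuity alone. To our knowledge, it was not known whether finite mixtures of continuous strategies always yield approximate equilibria, or how large they must be.

We answer both questions for control-affine Lipschitz games in which past controls are observed and each player's own control cost is separate and convex. Equilibria are taken from a fixed initial state, and we bound the number of networks rather than their size. Our contributions are
\begin{enumerate}
\item \textbf{Existence with a residual certificate}: Every such game has an $\varepsilon$-Nash equilibrium in independent mixtures of $(m+1)^{O(1/\varepsilon)}$ ReLU strategies, where $m$ is the largest control dimension. The regret is controlled by the residuals of $N$ decoupled equations, and networks with small residuals always exist (Theorem~\ref{thm:upper}, Corollary~\ref{cor:exist}).
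\item \textbf{Exponential lower bounds for general dynamics}: In a zero-sum game whose Hamiltonian is neither convex nor concave at the initial point, the worst $L$-Lipschitz state cost requires $\Theta(L)$ random bits at a fixed small tolerance (Theorem~\ref{thm:general}).
\item \textbf{Tightness in accuracy and dimension}: For $m\ge21$, a single allocation game requires $\Theta(\varepsilon^{-1}\log m)$ random bits for all small $\varepsilon$ (Theorem~\ref{thm:sharp}).
\end{enumerate}

The upper bound combines classical punishment strategies with the shifted rounding of Saks and Zhou~\cite{saks} and of Hoza and Klivans~\cite{hoza}. The latter answer $k$ adaptive queries in $\R^d$ with $O(k\log(d+1))$ extra random bits by limiting the branching of the transcript. They also prove a lower bound of $\Omega(k)$ extra bits by making each round leak information. We use both ideas. In our lower bounds the leak is forced by topology, through versions of the argument of~\cite{blw} that apply to mixtures.

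\section{Problem Formulation \& Preliminaries}\label{sec:form}
There are $N\ge2$ players. Player $i$ chooses actions in a compact convex set $U_i\subset\R^{m_i}$ with more than one point, and $m=\max_im_i$. The state $x\in\R^n$ starts at $x(0)=x_0$ and obeys
\begin{equation}\label{eq:dyn}
\dot x=F(t,x,u)=f(t,x)+\sum_{j}g_j(t,x)u_j .
\end{equation}
Player $i$ minimizes
\begin{equation}\label{eq:cost}
\begin{gathered}
J_i(u)=\int_0^Tr_i(t,x,u)\,dt+\psi_i(x(T)),\\
r_i=\ell_i(t,x,u_i)+\tilde\ell_i(t,x,u_{-i})+q_i(t,x).
\end{gathered}
\end{equation}
Fix any norm on $\R^n$. Throughout, all data are continuous and the following hold for each $i$.
\begin{itemize}
\item For each fixed $u$, the maps $f+g_iu_i$, $\sum_{j\ne i}g_ju_j$, $\ell_i$, and $\tilde\ell_i$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in $(t,x)$.
\item $\ell_i$ is convex in $u_i$.
\item $q_i(t,\cdot)$ and $\psi_i$ are $L$-Lipschitz.
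\end{itemize}
Linear dynamics and quadratic costs, as in the experiments of~\cite{adams}, are covered after truncation outside the reachable set.

\subsection{Continuous Strategies \& Mixed Equilibria}
A control of player $i$ is a measurable map $[0,T]\to U_i$. A \emph{strategy} maps $u_{-i}$ to $u_i$ in such a way that, for every $t$, $u_i|_{[0,t)}$ depends only on $u_{-i}|_{[0,t)}$. We call a strategy
\begin{itemize}
\item \emph{continuous} if it is continuous from $L^1$ to $L^1$;
\item \emph{stepwise} if, on each interval of some finite partition of $[0,T]$, its output depends only on $u_{-i}$ before that interval;
\item \emph{neural} if it is stepwise and its output on each interval is a constant, computed by a ReLU network from the averages of $u_{-i}$ over the earlier intervals.
\end{itemize}
Neural strategies are continuous. By Gronwall's inequality, so is every Lipschitz feedback $u_i=\pi_i(t,x)$ and every recurrent controller with Lipschitz dynamics and output.

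A \emph{mixed strategy} $\mu_i$ is a countably supported distribution on strategies. Each player draws from it privately and independently before the game. Its Shannon entropy, in natural units, is $\Ent(\mu_i)$. A population of $K$ strategies has entropy at most $\log K$.

A profile is \emph{playable} if every draw determines unique controls. This is automatic when all players but one use stepwise strategies. The \emph{regret} of player $i$ is the supremum of the decrease in $\E J_i$ over all deviations that keep the profile playable. A playable profile is an \emph{$\varepsilon$-Nash equilibrium} if all regrets are at most $\varepsilon$.

In a two-player zero-sum game we write $J=J_1=-J_2$. Suppose that player 1 has a stepwise strategy ensuring $J\le A$ against every control, and that player 2 has a stepwise strategy ensuring $\E J\ge A'$ against $\mu_1$. If $(\mu_1,\mu_2)$ is an $\varepsilon$-Nash equilibrium, its expected cost lies between $A'-\varepsilon$ and $A+\varepsilon$. Hence
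\begin{equation}\label{eq:gap}
2\varepsilon\ge A'-A .
\end{equation}

\section{Constructing Randomized Neural Strategies}\label{sec:construct}
Fix an integer $M\ge2$ and set
\[
h=T/M,\qquad t_k=kh,\qquad K=M(m+1)^M .
\]
We call $[t_k,t_{k+1})$ \emph{period} $k$. Distances between actions are measured in the maximum norm. The control profiles that are constant on each period form a compact set on which each $J_i$ is continuous. Choose $\eta>0$ so that moving the values of such a profile by at most $3\eta$ changes each $J_i$ by at most $1/M$. Let $A_i\subset U_i$ be a finite $\eta$-net, whose elements we call \emph{letters}. All ties below are broken in a fixed order.

A sequence $a=(a_0,\dots,a_{M-1})$ of letter profiles defines piecewise constant controls, with cost $J_i(a)$. It also defines Euler states $x_{k+1}=x_k+hF(t_k,x_k,a_k)$ and the Euler cost
\[
J_i^h(a)=\sum_{k}\int_{t_k}^{t_{k+1}}r_i(t,x_k,a_k)\,dt+\psi_i(x_M).
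\]
The state $x_k$ lies in $X_k=\{x:\|x-x_0\|\le2\Lambda t_k\}$.

Given value networks $\hat V_i$ and a single letter profile $a$, put
\begin{multline*}
Q_{i,k}(x,a)=\int_{t_k}^{t_{k+1}}r_i(t,x,a)\,dt\\
+\hat V_i\big(t_{k+1},x+hF(t_k,x,a)\big).
\end{multline*}
The residual bounds $\delta_{1,i},\delta_{2,i}$ are any numbers such that
\begin{align}
\Big|\min_{a_i}\max_{a_{-i}}Q_{i,k}(x,a)-\hat V_i(t_k,x)\Big|&\le h\delta_{1,i},\label{eq:res1}\\
|\hat V_i(T,x)-\psi_i(x)|&\le\delta_{2,i}.\label{eq:res2}
\end{align}
Here \eqref{eq:res1} is required on $X_k$ for all $k<M$, and \eqref{eq:res2} on $X_M$. These conditions discretize the Isaacs equation of player $i$ against all the others, so they are not coupled across players.

\textbf{Choosing letters}: In the \emph{nominal sequence} $\bar a$, with Euler states $\bar x_k$, each letter $\bar a_{i,k}$ minimizes $\max_{a_{-i}}Q_{i,k}(\bar x_k,a)$. The rule $\Sigma$ prescribes $\bar a$ until a letter departs from it. Suppose that the first departure occurs in period $k$ and is due to player $i$ alone. The others then simulate a \emph{virtual play} from $x'_k=\bar x_k$. For each $j\ge k$, once they know the letter $a_{i,j}$, they choose $b_j$ maximizing $Q_{i,j}(x'_j,a_{i,j},\cdot)$ and advance $x'_j$ by the Euler step for $(a_{i,j},b_j)$. They play $b_j$ one period late, in period $j+1$. In all other cases $\Sigma$ is arbitrary.

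\textbf{Reading letters}: A deviator need not play letters, so its actions must be rounded. Choose $\eta'\in(0,\eta]$ smaller than half the distance between any two letters of the same player. For a \emph{seed} $\omega\in\{1,\dots,K\}$ and $z\in U_i$, set
\[
y_\omega(z)=\frac{z}{\eta'}+\Big(\frac14+\frac{\omega}{2K}\Big)\mathbf 1 .
\]
Let $R_\omega(z)\in A_i$ be the letter nearest to $\eta'\lfloor y_\omega(z)\rfloor$, with the floor taken coordinatewise. Call $z$ \emph{safe} for $\omega$ if it is a letter, or if all coordinates of $y_\omega(z)$ are at distance at least $1/(5K)$ from $\Z$.

\begin{lemma}[Shifted Rounding]\label{lem:round}
For every $z\in U_i$,
\begin{enumerate}
\item[(a)] $R_\omega(z)$ is within $3\eta$ of $z$, and if $z$ is a letter then $R_\omega\equiv z$ near $z$;
\item[(b)] $R_\omega(z)$ takes at most $m+1$ values as $\omega$ varies;
\item[(c)] $z$ is unsafe for at most $m$ seeds.
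\end{enumerate}
\end{lemma}

\begin{proof}
The point $\eta'\lfloor y_\omega(z)\rfloor$ is within $\eta'$ of $z$, which gives (a). As $\omega$ increases, each coordinate of $y_\omega(z)$ increases in steps of $1/(2K)$, and by less than $1/2$ in total. Its floor therefore changes at most once, and it is closer than $1/(5K)$ to $\Z$ for at most one seed. Summing over coordinates gives (b) and (c).
\end{proof}

Players with different seeds may round differently, yet they must punish together. We therefore make player $j+1$ the \emph{monitor} of player $j$, with indices modulo $N$, and fix an injection $\mathrm{code}:A_j\to U_{j+1}$. The first $h/M$ time units of each period form a \emph{slot} reserved for messages. Let $z_{j,k}$ be the average of $u_j$ over the rest of period $k$. Algorithm~\ref{alg} gives the resulting behavior.

\begin{algorithm}
\caption{Behavior of Player $l$}\label{alg}
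\begin{algorithmic}
\State Draw $\omega$ uniformly from $\{1,\dots,K\}$
\State In period $0$, play $\bar a_{l,0}$
\For{$k=1,\dots,M-1$}
\State \textbf{Round}: Set $a_{l-1,k-1}=R_\omega(z_{l-1,k-1})$
\State \textbf{Announce}: In the slot, play $\mathrm{code}(a_{l-1,k-1})$
\State \textbf{Decode}: For $j\notin\{l-1,l\}$, set $a_{j,k-1}=z_{j,k-1}$ if this is a letter, and otherwise use the letter announced by player $j+1$
\State \textbf{Act}: After the slot, play the letter $a_{l,k}$ given by $\Sigma$
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm is discontinuous, but a network can reproduce it on the histories that matter. For $a\in A_j$, let $S_a$ be the closure of $\bigcup_\omega R_\omega^{-1}(a)$ and put
\[
E_a=(\{a\}\times U_{j+1})\cup(S_a\times\{\mathrm{code}(a)\}).
\]
A history is \emph{regular} for player $l$ and seed $\omega$ if two conditions hold. First, every $z_{l-1,k}$ observed so far is safe for $\omega$. Second, for $j\notin\{l-1,l\}$, every observed pair consisting of $z_{j,k}$ and the average of $u_{j+1}$ over the next slot lies in some $E_a$.

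\begin{lemma}[Neural Realization]\label{lem:real}
For each player and seed, there is a neural strategy that agrees with Algorithm~\ref{alg} after every regular history.
\end{lemma}

\begin{proof}
The points that are safe for $\omega$ form a compact set on which $R_\omega$ is locally constant. The sets $E_a$ are compact and, by Lemma~\ref{lem:round}(a), pairwise disjoint. On $E_a$ the decoded letter is $a$. Hence, at each decision time, the regular observations form finitely many disjoint compact sets, and the prescribed action is constant on each.

Triangulate a cube containing all possible observations so finely that no closed vertex star meets two of these sets. Give each vertex the action of the set that its star meets, or any action if there is none. Interpolate affinely, and extend outside the cube by clipping coordinates. The resulting map takes the prescribed values, and it is $U_l$-valued by convexity. It is continuous and piecewise affine with finitely many pieces, and every such map is a ReLU network~\cite{arora}.
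\end{proof}

Let $\hat\mu_l$ be the uniform mixture of these $K$ neural strategies.

\section{Main Results}\label{sec:results}
We first show that small residuals are attainable and that they bound the regret of $\hat\mu$. We then show that exponentially large populations are needed for a wide class of dynamics. Up to Corollary~\ref{cor:exist}, we write $\vartheta=(1+L)/M$, and the constants in $O(\cdot)$ depend only on $\Lambda$ and $T$.

\begin{lemma}[Attainable Residuals]\label{lem:rep}
Suppose that the network class approximates continuous functions uniformly on compact sets. Then it contains networks $\hat V_i$ satisfying \eqref{eq:res1}--\eqref{eq:res2} with arbitrarily small $\delta_{1,i},\delta_{2,i}$.
\end{lemma}

\begin{proof}
Backward recursion from $\psi_i$ gives continuous functions with zero residuals. The Euler step maps $X_k$ into $X_{k+1}$. Hence a network within $\delta$ of these functions on $\bigcup_k\{t_k\}\times X_k$ admits $\delta_{1,i}=2\delta/h$ and $\delta_{2,i}=\delta$.
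\end{proof}

\begin{lemma}[Perturbing Controls]\label{lem:pert}
Fix a player $i$.
\begin{enumerate}
\item[(a)] The oscillation of $J_i$ is $O(1+L)$. Changing the controls on a set of measure at most $h$ changes $J_i$ by $O(\vartheta)$.
\item[(b)] $J_i(a)=J_i^h(a)+O(\vartheta)$ for every letter sequence $a$.
\item[(c)] Replacing $u_i$ by its average on each period increases $J_i$ by at most $O(\vartheta)$.
\item[(d)] Keep $u_i$ fixed, change $u_{-i}$ arbitrarily in period $k$, and replace it by the original $u_{-i}(t-h)$ for $t\ge t_{k+1}$. Then $J_i$ changes by $O(\vartheta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the extended state $\chi=(t,x,c)$, where $\dot c=\ell_i+\tilde\ell_i$. All paths have speed $O(1)$, which bounds the oscillation. If two extended paths are $O(h)$-close at all times $t_k$, their costs differ by $O(\vartheta)$. The rest of (a), and (b), now follow from Gronwall's inequality.

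For (c), the increment of $x$ in period $k$ is $\int F(t_k,x(t_k),u(t))\,dt+O(h^2)$. Averaging $u_i$ leaves this integral unchanged as a function of $x(t_k)$, so the two state paths stay $O(h)$-close. We may thus freeze $(t,x)$ in $\ell_i$ and $\tilde\ell_i$ at a common point in each period, with total error $O(h)$. Jensen's inequality for $\ell_i$ gives the claim.

For (d), let $P_j$ be the time-$h$ flow of the field $(1,f+g_iu_i,\ell_i)$ with the original controls of period $j$. Let $B_j$ be that of $(0,\sum_{l\ne i}g_lu_l,\tilde\ell_i)$. Each such map moves points by $O(h)$ and is $(1+O(h))$-Lipschitz. The flow of a sum of two such fields differs by $O(h^2)$ from the composition of their flows in either order. Indeed, up to $O(h^2)$, all three maps equal $\chi$ plus the time integral of the two fields frozen at $\chi$.

Applying factors from left to right, the original and modified paths are therefore described, up to $O(h)$ at every grid time, by
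\begin{gather*}
\cdots(P_kB_k)(P_{k+1}B_{k+1})\cdots(P_{M-1}B_{M-1}),\\
\cdots(B'P_k)(B_kP_{k+1})\cdots(B_{M-2}P_{M-1}).
\end{gather*}
Here $B'$ corresponds to the new control in period $k$. At each grid time after $t_k$, the second word is obtained from the first by inserting one factor and deleting the last. The paths are thus $O(h)$-close.
\end{proof}

\begin{theorem}[$\varepsilon$-Nash Bound for Neural Mixtures]\label{thm:upper}
Under the assumptions of Section~\ref{sec:form}, let the functions $\hat V_i$ satisfy \eqref{eq:res1}--\eqref{eq:res2}. Then the regret of player $i$ in the profile $\hat\mu$ is at most
\begin{equation}\label{eq:bound}
\varepsilon_i=2T\delta_{1,i}+2\delta_{2,i}+\frac{C(1+L)}{M},
\end{equation}
where $C$ depends only on $\Lambda$ and $T$.
\end{theorem}

\begin{proof}
Without deviations, all histories are regular and the controls equal $\bar a$ outside the slots. The slots have total length $h$, so player $i$ pays $J_i^h(\bar a)+O(\vartheta)$ by Lemma~\ref{lem:pert}(a),(b). Put $\Delta=T\delta_{1,i}+\delta_{2,i}$.

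\emph{Step 1: deviations in letters.} Let $a$ be a letter sequence in which all players other than $i$ follow $\Sigma$. We claim that
\begin{equation}\label{eq:letters}
J_i(a)\ge J_i^h(\bar a)-2\Delta-O(\vartheta).
\end{equation}
This is clear if $a=\bar a$. Otherwise, let $k$ be the period of the first departure. Let $W$ be the Euler running cost of $\bar a$ before $t_k$, plus $\hat V_i(t_k,\bar x_k)$. The nominal letters of player $i$ attain the minimum in \eqref{eq:res1}, so
\[
Q_{i,j}(\bar x_j,\bar a_j)\le\hat V_i(t_j,\bar x_j)+h\delta_{1,i}.
\]
Summing over $j\ge k$ gives $J_i^h(\bar a)\le W+\Delta$. In the virtual play,
\[
Q_{i,j}(x'_j,a_{i,j},b_j)\ge\hat V_i(t_j,x'_j)-h\delta_{1,i}.
\]
Hence the virtual sequence $a'$, which equals $\bar a$ before period $k$, has $J_i^h(a')\ge W-\Delta$. The sequence $a$ arises from $a'$ by the delay in Lemma~\ref{lem:pert}(d). Together with Lemma~\ref{lem:pert}(b), this proves \eqref{eq:letters}.

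\emph{Step 2: arbitrary deviations against the algorithm.} Fix any strategy $\beta$ of player $i$. In the \emph{ideal play}, the others run Algorithm~\ref{alg} itself against $\beta$. Their averages $z_{j,k}$ are letters, so they read one another correctly whatever player $i$ announces. They all assign to player $i$ the letter $a_{i,k}=R_\omega(z_{i,k})$, where $\omega$ is the seed of player $i+1$. The ideal play is thus well defined and depends only on $\omega$. We define $a_{i,M-1}$ by the same formula.

Change the controls in the slots so that each other player uses its letter throughout the period, and player $i$ uses $z_{i,k}$ in slot $k$. Next average $u_i$ on each period, which gives $z_{i,k}$. Finally replace $z_{i,k}$ by $a_{i,k}$. By Lemma~\ref{lem:pert}(a),(c), Lemma~\ref{lem:round}(a), and the choice of $\eta$, these changes increase $J_i$ by at most $O(\vartheta)$. By \eqref{eq:letters}, every ideal play costs player $i$ at least $J_i^h(\bar a)-2\Delta-O(\vartheta)$.

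\emph{Step 3: few seeds can be exploited.} In the ideal play, the others' controls on $[0,t_{k+1})$ are determined by $a_{i,0},\dots,a_{i,k-1}$. Since $\beta$ is fixed, these letters also determine $z_{i,k}$. By Lemma~\ref{lem:round}(b) and induction, at most $(m+1)^k$ such letter strings occur as $\omega$ varies. By Lemma~\ref{lem:round}(c), the number of seeds for which some $z_{i,k}$ is unsafe is at most
\[
\sum_{k<M}m(m+1)^k<(m+1)^M=K/M .
\]
For every other value of $\omega$, all histories of the ideal play are regular for all players $l\ne i$. By Lemma~\ref{lem:real}, the actual play then equals the ideal one. The exceptional seeds have probability below $1/M$, so they affect the expected cost by $O(\vartheta)$. This proves \eqref{eq:bound}.
\end{proof}

Taking $M$ of order $(1+L)/\varepsilon$, applying Lemma~\ref{lem:rep}, and using $K\le(m+1)^{2M}$ gives the existence result.

\begin{corollary}\label{cor:exist}
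For every $\varepsilon\in(0,1]$, every game satisfying the assumptions of Section~\ref{sec:form} has an $\varepsilon$-Nash equilibrium in which each player mixes over at most
\[
(m+1)^{C(1+L)/\varepsilon}
\]
neural strategies. Here $C$ depends only on $\Lambda$ and $T$.
\end{corollary}

\begin{remark}
The number of players and the state dimension enter only through $\Lambda$ and $L$. No public signal is used, and the equilibrium path is deterministic. For dynamics $\dot x=Ax+\sum_jB_ju_j$ with $[B_1\cdots B_N]$ injective, the required control averages can be computed from the state history.
\end{remark}

We turn to lower bounds. Consider a zero-sum game with $u=u_1$, $v=u_2$, and
\begin{equation}\label{eq:zs}
J=\int_0^T\big(\ell_1(t,x,u)-\ell_2(t,x,v)+q(t,x)\big)\,dt .
\end{equation}
Let $F^0(u,v)$ and $\ell^0(u,v)$ be the values of $F$ and $\ell_1-\ell_2$ at $(0,x_0)$. The Isaacs Hamiltonian at the initial point is
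\begin{equation}\label{eq:H}
H(p)=\min_{u}\max_{v}\big[p\cdot F^0(u,v)+\ell^0(u,v)\big].
\end{equation}
It is globally Lipschitz. The bracket is a function of $u$ plus a function of $v$, so each player can secure $H(p)$ with one action.

\begin{lemma}[Opposite Curvatures]\label{lem:dir}
Let $H:\R^n\to\R$ be Lipschitz and neither convex nor concave. Then there are $p_\pm,e\in\R^n$, $c_\pm\in\R$, and $\kappa>0$ such that, for $|\sigma|\le1$,
\[
\pm\big[H(p_\pm+\sigma e)-H(p_\pm)-c_\pm\sigma\big]\ge\kappa\sigma^2 .
\]
\end{lemma}

\begin{proof}
Let $C_+$ be the set of $e$ such that $\sigma\mapsto H(p+\sigma e)$ is convex for every $p$. Define $C_-$ likewise with concavity. Both sets are closed, stable under real multiples, and different from $\R^n$. If $e_0\in C_+\cap C_-$, then $H$ is affine on all lines of direction $e_0$. The slopes agree because $H$ is Lipschitz. Hence $C_\pm+e_0=C_\pm$.

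Suppose that $C_+\cup C_-=\R^n$. Choose $e_+\notin C_-$ and $e_-\notin C_+$. By connectedness, some point $e_0=(1-s)e_++se_-$ with $0<s<1$ lies in $C_+\cap C_-$. Then $e_+=(e_0-se_-)/(1-s)\in C_-$, a contradiction. So some $e$ lies in neither set.

On some line of direction $e$, the restriction of $H$ falls below one of its chords, say over $[\sigma',\sigma'']$. Subtract the chord and add $\kappa(\sigma-\sigma')(\sigma''-\sigma)$. For small $\kappa>0$, the result has an interior minimum. This gives the inequality for $p_+$ when $|\sigma|$ is small. The same argument for $-H$ gives $p_-$. Shrinking $e$ and $\kappa$ completes the proof.
\end{proof}

We use these data to build a short game, called a \emph{block}, in which continuity is costly from every initial state. Set
\[
\gamma_\pm=p_\pm\cdot F^0+\ell^0-H(p_\pm),\qquad w_\pm=e\cdot F^0-c_\pm .
\]
Choose $D\ge\kappa$ with $|w_\pm|\le D$, and define
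\begin{gather*}
\bar\sigma=\kappa/(20D),\qquad\tau=12D/(\kappa\bar\sigma^2),\\
\varrho(s)=\operatorname{dist}(s,8D\Z),\qquad\Phi=-\varrho-\kappa+2(\varrho-D)_+ .
\end{gather*}
The block has dynamics $\dot y=F^0(u,v)$ on $[0,\tau+1]$. Put
\begin{gather*}
s_0=e\cdot y(0)+c_+\tau,\qquad s_1=e\cdot y(\tau),\\
s_2=e\cdot y(\tau+1)-c_- .
\end{gather*}
Thus $s_1-s_0=\int_0^\tau w_+$ and $s_2-s_1=\int_\tau^{\tau+1}w_-$. In particular, $|s_2-s_1|\le D$. The cost of the block is
\begin{equation}\label{eq:block}
\Gamma=\int_0^\tau\gamma_++\int_\tau^{\tau+1}\gamma_--\varrho(s_2)-\Phi(s_1).
\end{equation}
There is a constant $B$ with $|\Gamma|\le B$ for all controls and all $y(0)$.

\begin{lemma}[One Block]\label{lem:block}
There is an $L^1$-continuous family of controls $v^\sigma$, $|\sigma|\le\bar\sigma$, such that for every $y(0)$:
\begin{enumerate}
\item[(a)] player 1 can ensure $\Gamma\le0$ against every control by choosing one action at time $0$ and one at time $\tau$;
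\item[(b)] for every $L^1$-continuous family of controls $u^\sigma$, some $\sigma$ satisfies $\Gamma(u^\sigma,v^\sigma)\ge\kappa/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The one-shot game with cost $\gamma_\pm+\sigma w_\pm$ has a saddle point, with value $H(p_\pm+\sigma e)-H(p_\pm)-c_\pm\sigma$.

(a) Player 1 first secures $\gamma_+\le0$. Suppose that $\varrho(s_1)\le2D$, and write $s_1=s^*+\sigma\varrho(s_1)$ with $s^*\in8D\Z$ and $\sigma=\pm1$. Since $|s_2-s^*|\le3D$, we have
\[
\varrho(s_2)=|s_2-s^*|\ge\varrho(s_1)+\sigma(s_2-s_1).
\]
By Lemma~\ref{lem:dir}, player 1 can secure $\gamma_--\sigma w_-\le-\kappa$. This gives $\int\gamma_--\varrho(s_2)\le-\kappa-\varrho(s_1)\le\Phi(s_1)$. If $\varrho(s_1)>2D$, player 1 secures $\gamma_-\le0$. Then $\int\gamma_--\varrho(s_2)\le D-\varrho(s_1)\le\Phi(s_1)$.

(b) On $[\tau,\tau+1]$, let $v^\sigma$ be a fixed action securing $\gamma_-\ge0$. On $[0,\tau)$, let it be the constant action maximizing $\gamma_++\sigma w_+-\zeta|v|^2$, with $\zeta>0$. The maximizer is independent of $u$ and unique by strict concavity, so it is continuous in $\sigma$. Write $I=\int_0^\tau\gamma_+$. For small $\zeta$, Lemma~\ref{lem:dir} gives, against every $u$,
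\begin{equation}\label{eq:sweep}
I+\sigma(s_1-s_0)\ge\tau\kappa\sigma^2-\kappa/4 .
\end{equation}

Suppose that $\Gamma(u^\sigma,v^\sigma)<\kappa/2$ for all $\sigma$. Since $\varrho\le4D$, we have $-\varrho(s_2)-\Phi(s_1)\ge\kappa-7D$, and hence $I<7D-\kappa/2$. At $\sigma=\pm\bar\sigma$, \eqref{eq:sweep} then gives $\pm(s_1-s_0)\ge5D$, so $\pm(s_2-s_0)\ge4D$.

By the intermediate value theorem, some $\sigma$ has $s_2\in8D\Z$ and $|s_2-s_0|\le4D$. For this $\sigma$ we have $|s_1-s_0|\le5D$, and \eqref{eq:sweep} gives $I\ge-\kappa/4-5D\bar\sigma=-\kappa/2$. Also $\varrho(s_2)=0$ and $\varrho(s_1)\le D$, so $-\Phi(s_1)\ge\kappa$. Thus $\Gamma\ge\kappa/2$, a contradiction.
\end{proof}

\begin{theorem}[Lower Bound for General Dynamics]\label{thm:general}
Fix $T$, $x_0$, dynamics \eqref{eq:dyn} with $N=2$, and control costs $\ell_1,\ell_2$ as in Section~\ref{sec:form}. Suppose that \eqref{eq:H} is neither convex nor concave. Then there is $c>0$ with the following property. For every sufficiently large $L$, there is a continuous state cost $q$, $L$-Lipschitz in $x$, such that every $c$-Nash equilibrium of \eqref{eq:zs} in which $\mu_1$ is supported on continuous strategies satisfies
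\[
\Ent(\mu_1)\ge cL .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the cost.} Integrating the terms $p_\pm\cdot F^0$ in \eqref{eq:block} gives
\[
\Gamma=\int_0^{\tau+1}\ell^0+\Psi_0(y(0))+\Psi_1(y(\tau))+\Psi_2(y(\tau+1))
\]
with globally Lipschitz functions $\Psi_j$. Take $t_*\in(0,T/2]$ and an integer $M\ge1$. Set
\[
\lambda=\frac{t_*}{M(\tau+1)},\qquad T_k=k\lambda(\tau+1),\qquad G=M\lambda\kappa .
\]
The number $G$ does not depend on $M$. Neither do the Lipschitz constants of $\Psi_j^\lambda(x)=\lambda\Psi_j(x/\lambda)$.

The game on $[t_*,T]$ with running cost $\ell_1-\ell_2$ satisfies Isaacs' condition. It therefore has a Lipschitz value $V_*(x)$, which either player can secure up to any given error with a stepwise strategy~\cite{ks}. By taking a finite net of initial states and a common refinement, one partition serves for all reachable $x$. Define
\begin{multline*}
\tilde J=\int_0^T(\ell_1-\ell_2)\,dt-V_*(x(t_*))+\sum_{k<M}\big[\Psi_0^\lambda(x(T_k))\\
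+\Psi_1^\lambda(x(T_k+\lambda\tau))+\Psi_2^\lambda(x(T_{k+1}))\big].
\end{multline*}

Let $\Gamma_k$ be the block cost for $y(0)=x(T_k)/\lambda$ and the controls $s\mapsto(u,v)(T_k+\lambda s)$. On $[0,t_*]$, the dynamics and control costs differ from $F^0$ and $\ell^0$ by $O(t_*)$. Hence
\begin{multline}\label{eq:decomp}
\tilde J=\lambda\sum_{k<M}\Gamma_k+\Big[\int_{t_*}^T(\ell_1-\ell_2)\,dt-V_*(x(t_*))\Big]\\
+O(M\lambda t_*),
\end{multline}
with a constant independent of $M$, $t_*$, and the controls. Fix $t_*$ so small that the error is at most $G/96$.

Now replace each of the $3M+1$ point evaluations in $\tilde J$, at a time $t'$ say, by its average against a smooth probability density. Take the density supported in $[t',t'+\zeta\lambda]$ and bounded by $2/(\zeta\lambda)$. The total change is $O(M\zeta\lambda)$. It is at most $G/96$ for some $\zeta\in(0,1)$ independent of $M$. The resulting cost $J$ has the form \eqref{eq:zs}. At most two densities overlap, so $q$ is $C_1M$-Lipschitz in $x$, with $C_1$ independent of $M$.

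After time $t_*$, either player can secure $V_*$ up to $G/96$. By Lemma~\ref{lem:block}(a) and \eqref{eq:decomp}, player 1 thus has a stepwise strategy with $J\le G/32$. Likewise, after any play on $[0,t_*]$, player 2 can ensure
\begin{equation}\label{eq:tail}
J\ge\lambda\sum_k\Gamma_k-G/32 .
\end{equation}

\emph{Step 2: each block yields gain or information.} Let $\mu_1$ be supported on continuous strategies, and put $b=\min\{1/4,\kappa/(8B)\}$. At time $T_k$, player 2 conditions $\mu_1$ on the play so far. Let $Y^\sigma$ be the random control of player 1 in block $k$ when player 2 uses $v^\sigma$ there, both in rescaled time. There are two cases.

Suppose first that, for some $\sigma$, no value of $Y^\sigma$ has conditional probability at least $1-b$. Player 2 then uses this $v^\sigma$, and we call the block \emph{informative}. The response has conditional entropy at least $-\log(1-b)\ge b$.

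Otherwise, each $Y^\sigma$ has a value $u^\sigma$ of conditional probability at least $1-b$. The events $Y^\sigma=u^\sigma$ and $Y^{\sigma'}=u^{\sigma'}$ occur together with probability at least $1/2$. So, under the conditional law,
\[
\|u^\sigma-u^{\sigma'}\|_{L^1}\le2\,\E\|Y^\sigma-Y^{\sigma'}\|_{L^1}.
\]
By dominated convergence, $u^\sigma$ is continuous in $\sigma$. Player 2 uses the $v^\sigma$ given by Lemma~\ref{lem:block}(b). The conditional expectation of $\Gamma_k$ is then at least $(1-b)\kappa/2-bB\ge\kappa/4$.

This defines a deterministic stepwise strategy. All responses to it are functions of the draw of player 1. By the chain rule for entropy, the expected number of informative blocks is at most $\Ent(\mu_1)/b$. Therefore
\[
\E\sum_k\Gamma_k\ge\frac{\kappa M}{4}-\frac{B+\kappa}{b}\Ent(\mu_1).
\]
Let $c_1=b\kappa/(8(B+\kappa))$. If $\Ent(\mu_1)\le c_1M$, then \eqref{eq:tail} gives $\E J\ge G/8-G/32$. By \eqref{eq:gap}, $\mu_1$ can be part of an $\varepsilon$-Nash equilibrium only if $\varepsilon\ge G/32$. Take $M=\lfloor L/C_1\rfloor$ and $c=\min\{G/33,\,c_1/(2C_1)\}$.
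\end{proof}

Corollary~\ref{cor:exist} provides equilibria of these games with entropy $O(L)$, so the order in $L$ is exact. The hypothesis on $H$ holds whenever the two players act on disjoint groups of state coordinates and each can affect the initial velocity. Indeed, $H$ is then concave and nonaffine in one group of variables, and convex and nonaffine in the other.

\begin{remark}
Theorem~\ref{thm:general} allows the quadratic control costs $u_i^\top R_iu_i$ with $R_i$ positive definite. For these costs, the feedbacks induced by smooth value networks in~\cite{adams} are Lipschitz on the reachable set. They are thus continuous strategies of entropy zero. Against a deterministic profile, every deviation is reproduced by an open-loop control. So no valid regret bound for these feedbacks can fall below $c$. In particular, the small-residual hypothesis behind the stopping result of~\cite{adams} fails for these games on every domain containing the reachable set.
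\end{remark}

\section{Analytical Example}\label{sec:example}
We show that Corollary~\ref{cor:exist} is sharp in $\varepsilon$ and $m$ simultaneously, using a game that does not depend on $\varepsilon$. An attacker (player 1) and a defender (player 2) compete over $d\ge20$ sites. The attacker's allocation is $\xi\in\R^d$. The defender's surplus over an even allocation is $y\in\R^d$, and the defender also sets the stakes $\rho\in\R$. Starting from zero,
\[
\dot\xi=u,\qquad\dot y=v,\qquad\dot\rho=w,
\]
with $\|u\|_1\le24$, $\|v\|_\infty\le1$, $\sum_jv_j=0$, and $|w|\le1$. The attacker minimizes, and the defender maximizes, $J=\int_0^1q\,dt$, where
\begin{equation}\label{eq:q}
q=\big(\|\xi\|_1-4|\rho|\big)_++\Big(|\rho|-\max_j(\xi_j-y_j)\Big)_+ .
\end{equation}
The attacker thus pays nothing while it respects a budget of $4|\rho|$ and leads by $|\rho|$ at some site. Here $m=d+1$. In the norm $\|\xi\|_1+\|y\|_\infty+|\rho|$, the assumptions hold with $T=1$, $\Lambda=24$, and $L=5$ for every $d$.

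\begin{theorem}[Tight Randomness Bound]\label{thm:sharp}
Let $m\ge21$ and $0<\varepsilon\le10^{-6}$. Consider the $\varepsilon$-Nash equilibria of this game in which $\mu_1$ is supported on continuous strategies. Over these equilibria,
\[
10^{-7}\,\frac{\log(m+1)}{\varepsilon}\le\inf\Ent(\mu_1)\le C\,\frac{\log(m+1)}{\varepsilon},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
The upper bound is Corollary~\ref{cor:exist}.

\emph{Step 1: a discontinuous attacker pays almost nothing.} Fix $\delta>0$ and set $R=|\rho|+\delta$. Define times $s_0=0$ and $s_{k+1}=s_k+R(s_k)/4$. At time $s_k$ choose a site $j_k$ with $y_{j_k}(s_k)\le0$, which exists because $\sum_jy_j=0$. Put $j_{-1}=j_0$ and $s_{-1}=0$.

The attacker follows $\xi=2|\rho|\pi$, where $\pi(s_k)$ is the unit vector of site $j_{k-1}$. If $j_k=j_{k-1}$, then $\pi$ is constant on $[s_k,s_{k+1}]$. Otherwise $\pi_{j_k}$ rises linearly to $1$ in the first half of this interval, and $\pi_{j_{k-1}}$ falls linearly to $0$ in the second half.

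On this interval $\frac34R(s_k)\le R(t)\le\frac54R(s_k)$. Hence
\[
\|\dot\xi\|_1\le4+2R(t)\cdot\frac{8}{R(s_k)}\le24,\qquad\|\xi\|_1\le4|\rho| .
\]
At each time $t$, some $j\in\{j_{k-1},j_k\}$ has $\pi_j=1$, and
\[
y_j(t)\le s_{k+1}-s_{k-1}\le\big(\tfrac13+\tfrac49\big)R(t)\le R(t).
\]
Thus $\xi_j-y_j\ge|\rho|-\delta$, so $q\le\delta$. Delaying this control by $\delta$ makes the strategy stepwise and raises $q$ by at most $48\delta$. The attacker can therefore ensure $J\le49\delta$ for every $\delta>0$.

\emph{Step 2: the defender covers all likely responses.} Let $\mu_1$ be supported on continuous strategies and have finite entropy. Set
\[
M=\Big\lfloor\frac{2\Ent(\mu_1)}{\log(d/10)}\Big\rfloor+1,\qquad r=\frac1{11M}.
\]
The defender raises $\rho$ to $r$ in time $r$, keeping $y=0$. It then holds $\rho$ fixed and plays $M$ rounds of length $10r$. In each round it moves $y$ at constant velocity to a target in
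\[
Z=\Big\{z\in\R^d:\ \sum_jz_j=0,\ \|z\|_\infty\le5r\Big\}.
\]
Every target in $Z$ can be reached from every point of $Z$ within one round.

At the start of a round, condition $\mu_1$ on the play so far. Let $\xi(z)$ be the attacker's random allocation at the end of the round if the target is $z$. Let $\tilde\xi(z)$ be its radial retraction onto the ball $\|\cdot\|_1\le5r$. Define
\[
P_j(z)=\min\Big\{5r,\ \frac d{10}\,\E|\tilde\xi_j(z)|\Big\},\qquad\bar P=\frac1d\sum_jP_j .
\]
Then $\bar P\le r/2$. The map $z\mapsto P(z)-\bar P(z)\mathbf 1$ sends $Z$ into itself, and it is continuous by dominated convergence. By Brouwer's theorem it has a fixed point $z$, which the defender takes as the target.

Call a value $\xi$ of $\xi(z)$ \emph{likely} if its conditional probability is at least $10/d$. If $\xi$ is likely and $\|\xi\|_1\le5r$, then $P_j(z)\ge|\xi_j|$, so $\xi_j-z_j\le r/2$ at every site. If $\|\xi\|_1>5r$, the first term of \eqref{eq:q} exceeds $r$. Every likely value therefore gives $q\ge r/2$ at the end of the round. While $\rho$ is fixed, $q$ changes at rate at most $49$. So $q\ge r/4$ during the last $r/200$ time units, and the round costs the attacker at least $r^2/800$.

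\emph{Step 3: counting unlikely responses.} Consider a strategy that is drawn with probability $p$. The play it generates has probability at least $p$. This probability is a product of conditional probabilities, with a factor below $10/d$ for every round that ends in an unlikely value. There are thus at most $\log(1/p)/\log(d/10)$ such rounds. Their expected number is at most $\Ent(\mu_1)/\log(d/10)<M/2$. Since $q\ge0$,
\[
\E J\ge\frac M2\cdot\frac{r^2}{800}\ge\frac1{2\cdot10^5\,M}.
\]
By Step 1 and \eqref{eq:gap}, an $\varepsilon$-Nash equilibrium must have $M\ge1/(4\cdot10^5\varepsilon)$. For $\varepsilon\le10^{-6}$ this gives $M-1\ge10^{-6}/\varepsilon$. Finally, $\log(d/10)\ge\frac15\log(d+2)$ for $d\ge20$, so
\[
\Ent(\mu_1)\ge\frac{M-1}{2}\log\frac d{10}\ge10^{-7}\,\frac{\log(m+1)}{\varepsilon}.
\]
\end{proof}

\section{Conclusions \& Future Work}
For the games of Section~\ref{sec:form}, private randomization over neural strategies always yields an $\varepsilon$-Nash equilibrium, with a residual bound that can be made arbitrarily small. For $m\ge21$ and small $\varepsilon$, the worst-case requirement is $\Theta(\varepsilon^{-1}\log m)$ random bits per player, or a population of $m^{\Theta(1/\varepsilon)}$ networks. The lower bounds use only continuity, so added width, depth, or memory cannot avoid them. Our equilibria use the history of the controls and need not be subgame perfect. We have also not bounded the size or training time of the networks. Two questions remain open: the corresponding rate for mixtures of memoryless feedbacks, and the exact exponent of $1/\varepsilon$ for a fixed game with smooth, strongly convex control costs.

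\end{document}
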